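# Positivity of the Tsallis Secrecy Capacity: A Rényi Less Noisy Criterion and Its Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a wiretap channel with finite alphabets. The joint law of the message and the eavesdropper's output is required to approach the product of the uniform law and a prescribed i.i.d. target, in Tsallis (equivalently, Rényi) divergence of order $\alpha$. For every such channel, every target that some input law produces, and every $\alpha\in(1,\infty)$, we give a single-letter necessary and sufficient condition for positive secrecy capacity. The capacity vanishes exactly when the eavesdropper is less noisy than the legitimate receiver, at the target, in the Rényi divergence of order $\min\{\alpha,2\}$. The same comparison decides whether the number of secure bits in $n$ channel uses, at fixed error and leakage, is linear, of order $n^{1/2+o(1)}$, or bounded.

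For $\alpha\in[2,\infty)$ we also determine the capacity up to a polynomial. It lies between $c\,(p_{\min}^2\Gamma)^\kappa$ and $\Gamma$, where $\Gamma$ is a single-letter quantity, $p_{\min}$ is the least positive mass of the reference input, and $c,\kappa$ depend only on $\alpha$. We further show that the random binning rate proposed as the capacity, and each of its $k$-letter versions, vanishes on some binary symmetric wiretap channels of positive capacity. For $\alpha=\infty$ we obtain a different criterion, restricted to binary inputs, a symmetric eavesdropper and the target produced by the uniform input.

## I. Introduction

The strength of a secrecy guarantee depends on the divergence in which it is stated. For $\alpha>1$, the Rényi and Tsallis divergences are
$$
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha},\qquad
T_\alpha(P\|Q)=\frac{e^{(\alpha-1)D_\alpha(P\|Q)}-1}{\alpha-1}.
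$$
They tend to zero together. Both dominate the KL divergence $D$, and they penalize rare, highly revealing observations more heavily as $\alpha$ grows.

In the wiretap channel [1], an input passes through a channel $V$ to the legitimate receiver and through a channel $W$ to the eavesdropper. Csiszár and Körner [2] found the capacity under mutual information leakage. It is zero exactly when $W$ is *less noisy* than $V$ in the sense of [3]. Hou and Kramer [4] also required the eavesdropper's output to resemble a target $q^n$. The order-$\alpha$ version of their requirement is
$$
T_\alpha\big(p(m,z^n)\,\|\,p^U(m)\,q^n(z^n)\big)\to0, \tag{1}
$$
where $p^U$ is uniform. We write $C_\alpha(q)$ for the resulting capacity.

Random binning is the main tool for this problem. Kavian, Mojahedian, Yassaee, Mirmohseni and Aref [5] extended the output statistics method of [6] to all orders. They obtained the achievable rate
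$$
I(U;Y)-\max_{t_{Z|UX}}\Big[D(t_{Z|U}\|q\,|\,p_U)-\frac{\alpha}{\alpha-1}D(t_{Z|UX}\|W\,|\,p_{UX})\Big],\qquad q=p_XW. \tag{2}
$$
Following Yu and Tan [7, Theorem 6], they identify its maximum with the capacity for $\alpha\le2$, and they propose it as the capacity for $2<\alpha<\infty$. The underlying resolvability problem, which has only one receiver, is solved at all orders [7], [8]. See [9], [10] for related results on structured codes.

We ask when secure communication under (1) is possible at all. Let $\mathcal S$ be the set of letters used by some input law with output $q$, and let $p$ be such a law with support $\mathcal S$. Our main result, Theorem 4, shows that for finite alphabets and $1<\alpha<\infty$,
$$
C_\alpha(q)=0\iff D_r(\mu V\|pV)\le D_r(\mu W\|pW)\ \text{ for all laws }\mu\text{ on }\mathcal S,\qquad r=\min\{\alpha,2\}. \tag{3}
$$
The criterion changes with $\alpha$ up to order two and then stops changing. In particular, positive capacity at order two implies positive capacity at every finite order. When the capacity is zero, the same test on a larger set of letters decides whether about $\sqrt n$ bits can still be sent without a key.

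For $2\le\alpha<\infty$, Theorem 5 shows that the largest violation of (3) determines the capacity up to a polynomial. Theorem 6 shows that (2) is not the capacity in general, for any $\alpha\in(1,\infty)$, and that no fixed number of letters repairs it. We do not obtain the exact value of $C_\alpha(q)$.

The main difficulty is the forward direction. A Rényi advantage may come entirely from rare outputs, whereas decoding requires an advantage on typical ones. We convert the first kind into the second in two ways. One is to dilute a long repetition, which resembles flash signaling [11] and the weak-type argument of Stein [12]. The other alternates repetition with binning, in the spirit of the polarization lemma of Sahai and Vadhan [13].

Several earlier works are close in theme. Block preprocessing gives non-additivity for classical-quantum wiretap channels in [14]. The ordinary less noisy order has concavity and $\chi^2$ characterizations [15], [16], which range over all reference inputs. Hirche [17] studies a Rényi version of the more capable order. The square-root regime is known from covert communication under KL divergence [18], [19].

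Section II contains the preliminaries, and Section III introduces the single-letter quantity behind (3). Section IV proves the two amplification theorems. Section V applies them to the wiretap channel, and Section VI concludes.

## II. Preliminaries

### A. Notations and Definitions

Alphabets are finite and logarithms are natural. For $r>1$, let $r'=r/(r-1)$. The channels are $V:\mathcal X\to\mathcal Y$ and $W:\mathcal X\to\mathcal Z$, with memoryless extensions $V^n$ and $W^n$. The output of $V$ under input $\mu$ is $\mu V$.

We fix a target $q$ that is the output of $W$ under some input law.

**Definition 1.** An $(n,M,\epsilon,\delta)$ code of order $\alpha$ consists of laws $\mu_1,\dots,\mu_M$ on $\mathcal X^n$ and disjoint sets $B_1,\dots,B_M\subseteq\mathcal Y^n$ such that
$$
\frac1M\sum_m\mu_mV^n(B_m)\ge1-\epsilon,\qquad D_\alpha\big(p(m,z^n)\,\|\,p^U(m)q^n(z^n)\big)\le\delta,
$$
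where $p(m,z^n)=\mu_mW^n(z^n)/M$. The largest such $M$ is $M^*_\alpha(n,\epsilon,\delta)$. The capacity $C_\alpha(q)$ is the supremum of the rates achievable with $\epsilon,\delta\to0$.

The encoder may use unlimited private randomness, but there is no shared key.

A code with finite leakage never uses a letter that can produce an output of $q$-probability zero. We delete these letters and outputs, so that $q$ has full support. Let $\mathcal S\subseteq\mathcal X$ be the union of the supports of all input laws with output $q$. By averaging, one such law $p$ has support exactly $\mathcal S$. We fix any such $p$ and put
$$
\sigma=pV,\qquad p_{\min}=\min_{x\in\mathcal S}p(x).
$$

For a nonnegative measure $\nu$ on $\mathcal Y^n$, let $\|\nu\|_r$ be the $L^r(\sigma^n)$ norm of the density $\nu/\sigma^n$. It is infinite if there is no density. On $\mathcal Z^n$ the same notation refers to $q^n$.

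### B. Moment inequalities

Let $\xi_1,\dots,\xi_N$ be i.i.d. and centered. The inequalities of von Bahr and Esseen [20] and of Rosenthal [21] state that
$$
\mathbb E\Big|\sum_j\xi_j\Big|^\alpha\le2N\,\mathbb E|\xi_1|^\alpha\qquad(1<\alpha\le2), \tag{4}
$$
$$
\mathbb E\Big|\sum_j\xi_j\Big|^\alpha\le A_\alpha\Big[N\,\mathbb E|\xi_1|^\alpha+\big(N\,\mathbb E\xi_1^2\big)^{\alpha/2}\Big]\qquad(\alpha>2), \tag{5}
$$
where $A_\alpha$ depends only on $\alpha$. The right side of (5) is at most $2A_\alpha N^{\alpha/2}\mathbb E|\xi_1|^\alpha$.

### C. Some useful properties of the divergences

The divergence $D_\alpha$ is nondecreasing in $\alpha$, and $D\le D_\alpha\le T_\alpha$. For a law $\nu$ on $\mathcal Z^n$ we have $D_r(\nu\|q^n)=r'\log\|\nu\|_r$, and likewise on $\mathcal Y^n$.

For $P\ll Q$ we have $D(P\|Q)=\mathbb E_Q\,\varphi(P/Q)$, where $\varphi(u)=u\log u-u+1\ge0$. This function satisfies
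$$
\varphi(u)\ge1\quad(u\ge e),\qquad \varphi(1+u)\ge\frac{u^2}2-\frac{u^3}6\quad(u\ge-1). \tag{6}
$$
The second inequality holds because the fourth derivative of $\varphi$ is positive.

Finally, put $T_1=D$. For fixed $P\ll Q$ and $\alpha\ge1$, Taylor expansion gives
$$
T_\alpha\big((1-\theta)Q+\theta P\,\|\,Q\big)=\frac\alpha2\theta^2\chi^2(P\|Q)+O(|\theta|^3) \tag{7}
$$
as $\theta\to0$ from either side.

## III. The Rényi Advantage

**Definition 2.** For $r\in(1,\infty)$ and $\mathcal S\subseteq\mathcal A\subseteq\mathcal X$, the *Rényi advantage* of the legitimate receiver on $\mathcal A$ is
$$
\Gamma_r(\mathcal A)=\sup_\mu\big[D_r(\mu V\|\sigma)-D_r(\mu W\|q)\big],
$$
where $\mu$ ranges over the laws on $\mathcal A$.

The right side of (3) is the statement $\Gamma_r(\mathcal S)=0$.

**Lemma 1.** *The advantage has the following properties.*

1. *$0\le\Gamma_r(\mathcal S)\le\Gamma_r(\mathcal X)$, and $\Gamma_r(\mathcal S)$ is finite and attained.*
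2. *$\Gamma_2(\mathcal S)=0$ if and only if every $v\in\mathbb R^{\mathcal S}$ with $\sum_xv(x)=0$ satisfies*
$$
\sum_{y:\sigma(y)>0}\frac{(vV)(y)^2}{\sigma(y)}\le\sum_z\frac{(vW)(z)^2}{q(z)}.
$$
3. *For two wiretap channels in parallel, with product reference laws, the advantage on $\mathcal A_1\times\mathcal A_2$ is the sum of the advantages on $\mathcal A_1$ and $\mathcal A_2$.*
4. *If $\Gamma_r(\mathcal A)<\infty$, then every nonnegative measure $\mu$ on $\mathcal A^n$ satisfies*
$$
\|\mu V^n\|_r\le e^{n\Gamma_r(\mathcal A)/r'}\,\|\mu W^n\|_r. \tag{8}
$$

The proof is given in Appendix A.

## IV. Statistics of Repetition and Binning

The advantage measures both receivers at the same order. A code needs more: the legitimate receiver, measured at order one, must beat the eavesdropper, measured at order $\alpha$. This section produces such inputs.

### A. Diluted repetition

**Theorem 1.** *Let $\alpha\in(1,\infty)$ and $r=\min\{\alpha,2\}$. Suppose that a law $\mu$ on $\mathcal X$ satisfies $D_r(\mu V\|\sigma)>D_r(\mu W\|q)$. Then for every $K>0$ there are $k\ge1$ and $\theta\in(0,1]$ such that the mixture*
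$$
\nu=(1-\theta)p^k+\theta\mu^k
$$
*satisfies*
$$
D(\nu V^k\|\sigma^k)>K\,T_\alpha(\nu W^k\|q^k). \tag{9}
$$

*Proof.* If $\mu V\not\ll\sigma$, take $k=\theta=1$, which makes the left side infinite. Otherwise, put
$$
a=\|\mu V\|_r^r,\qquad b=\|\mu W\|_r^r,
$$
so that $a>b\ge1$. Let $L_Y=(\mu V)^k/\sigma^k$ and $L_Z=(\mu W)^k/q^k$, regarded as random variables under $\sigma^k$ and $q^k$. They have mean one, and their $r$-th moments are $a^k$ and $b^k$.

*Case $\alpha\ge2$.* By (7), for fixed $k$,
$$
D(\nu V^k\|\sigma^k)=\frac{\theta^2}2(a^k-1)+O(\theta^3),\qquad T_\alpha(\nu W^k\|q^k)=\frac{\alpha\theta^2}2(b^k-1)+O(\theta^3).
$$
Choose $k$ with $a^k-1>K\alpha(b^k-1)$, and then take $\theta$ small.

*Case $1<\alpha<2$.* For $s,u\ge0$,
$$
(s+u)^\alpha\le s^\alpha+\alpha s^{\alpha-1}u+u^\alpha.
$$
Indeed, the two sides agree at $u=0$, and $(s+u)^{\alpha-1}\le s^{\alpha-1}+u^{\alpha-1}$. Take $s=1-\theta$ and $u=\theta L_Z$, and average. Convexity gives $s^\alpha+\alpha s^{\alpha-1}\theta\le(s+\theta)^\alpha=1$. Hence, for every $\theta\in(0,1]$,
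$$
T_\alpha(\nu W^k\|q^k)\le\frac{\theta^\alpha b^k}{\alpha-1}. \tag{10}
$$

The variable $L_Y$ depends only on the type of $y^k$, so it takes at most $(k+1)^{|\mathcal Y|}$ values. One of these values, say $\lambda$, therefore satisfies
$$
\lambda^\alpha\,\mathbb P[L_Y=\lambda]\ge a^k(k+1)^{-|\mathcal Y|}.
$$
Since $a>1$, we have $\lambda\ge e$ for large $k$. Set $\theta=e/\lambda$. On the event $L_Y=\lambda$, the density $1-\theta+\theta L_Y$ is at least $e$. By (6),
$$
D(\nu V^k\|\sigma^k)\ge\mathbb P[L_Y=\lambda]\ge\frac{\theta^\alpha a^k}{e^\alpha(k+1)^{|\mathcal Y|}}. \tag{11}
$$
The factor $\theta^\alpha$ is common to (10) and (11). Since $a>b$, (9) holds for large $k$. ∎

**Remark 1.** Combined with (8), Theorem 1 settles a comparison between different orders. The inequality $D(\nu V^n\|\sigma^n)\le D_\alpha(\nu W^n\|q^n)$ holds for all $n$ and all laws $\nu$ on $\mathcal A^n$ if and only if $\Gamma_r(\mathcal A)=0$. When it fails, no constant factor on the right restores it.

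### B. Iterated binning

For $\alpha\ge2$, a small advantage forces a large $k$ in Theorem 1, and the resulting signal can be exponentially weak in $k$. The next construction keeps the signal at constant strength while the gap grows.

A *scheme of length $k$* is a pair $(U,X^k)$ with $U$ finite and $X^k\sim p^k$. Its *rate* is
$$
R_\alpha(U,X^k)=\frac1k\Big[I(U;Y^k)-D_\alpha(p_{UZ^k}\|p_U\,q^k)\Big]. \tag{12}
$$
For uniform $U$, this is the i.i.d. binning rate of [5], applied to blocks.

**Theorem 2.** *For each $\alpha\in(1,\infty)$ there are $c_\alpha>0$ and $\kappa_\alpha\ge1$, depending only on $\alpha$, with the following property. Let $X\sim p$, and let $g:\mathcal S\to[-1,1]$ satisfy $\mathbb Eg(X)=0$. Put*
$$
a_0=\mathbb E\big[\mathbb E[g(X)|Y]^2\big],\qquad b_0=\mathbb E\big[\mathbb E[g(X)|Z]^2\big].
$$
*If $a_0>b_0$, then some scheme has rate at least*
$$
c_\alpha\,a_0\,(1-b_0/a_0)^{\kappa_\alpha}\ \ge\ c_\alpha(a_0-b_0)^{\kappa_\alpha}.
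$$

*Proof.* The rate is nonincreasing in $\alpha$, so we may assume that $\alpha\ge4$ is an integer. For a scheme, consider the likelihood ratios
$$
L_Y=\frac{p(y^k|u)}{\sigma^k(y^k)},\qquad L_Z=\frac{p(z^k|u)}{q^k(z^k)}
$$
under $p_U\times\sigma^k$ and $p_U\times q^k$. Since $X^k\sim p^k$, each has mean one conditionally on the output. Write $a=\operatorname{Var}L_Y$ and $b=\operatorname{Var}L_Z$. Call the scheme *tame* if
$$
b<a\le1\qquad\text{and}\qquad\mathbb EL^\alpha\le1+2^\alpha a\quad\text{for }L\in\{L_Y,L_Z\}.
$$

*The initial scheme.* Let $U$ be uniform on $\{\pm1\}$, and let $p(x|u)=p(x)(1+ug(x))$. The variances are $a_0$ and $b_0$. Both likelihood ratios satisfy $|L-1|\le1$, so the binomial theorem shows that this scheme is tame.

*Repetition.* Given a tame scheme, take $m=\lceil2/a\rceil$ independent copies, with joint auxiliary variable $\tilde U$. Then $m\ge2$ and $2\le ma\le3$. Likelihood ratios multiply. The new variances are therefore $F(a)$ and $F(b)$, where
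$$
F(t)=(1+t)^m-1,\qquad 2\le F(a)\le e^3-1<20.
$$
Both new likelihood ratios have $\alpha$-th moment at most $\exp(3\cdot2^\alpha)$.

*Binning.* Let $U'=(\tilde U_1,\dots,\tilde U_N)$ be a bin of $N$ independent copies of $\tilde U$. Generate the input from a uniformly chosen member of the bin. The input still has law $p^{mk}$, so this is a scheme of length $mk$.

Given the output, each new likelihood ratio $L'$ is an average of $N$ i.i.d. variables of mean one. Thus
$$
a'=\frac{F(a)}N,\qquad b'=\frac{F(b)}N,\qquad\big(\mathbb E|L'-1|^\alpha\big)^{1/\alpha}\le\frac K{\sqrt N}.
$$
The last bound follows from (5), applied conditionally on the output. The constant $K$ depends only on $\alpha$, and in particular not on $N$.

Fix an integer $N\ge20$, depending only on $\alpha$, such that $2^\alpha K^3N^{-3/2}\le1/(8N)$. Then $\mathbb E|L'-1|^i\le K^3N^{-3/2}$ for $3\le i\le\alpha$. Consequently,
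$$
\mathbb E L'^\alpha\le1+\binom\alpha2\operatorname{Var}L'+\frac1{8N},\qquad\mathbb E|L'-1|^3\le\frac1{8N}. \tag{13}
$$
Since $b'<a'$ and $2/N\le a'\le1$, the new scheme is tame. We can therefore repeat the two steps indefinitely with the same $N$.

*Growth of the gap.* Let $\Lambda=\log(a/b)\in(0,\infty]$. After one round,
$$
\Lambda'=\int_b^a\frac{tF'(t)}{F(t)}\,\frac{dt}t.
$$
The binomial expansion gives $tF'(t)-F(t)\ge F(t)-mt$. It also gives $F(t)\ge mt(1+w)$, where $w=(m-1)t/2$. Hence
$$
\frac{tF'(t)}{F(t)}\ge1+\frac w{1+w}.
$$
In particular, $\Lambda'\ge\Lambda$. For $t\ge a/(2\alpha)$ we have $w\ge mt/4\ge1/(4\alpha)$. Therefore
$$
\Lambda\le\log(2\alpha)\quad\Longrightarrow\quad\Lambda'\ge\gamma\Lambda,\qquad\gamma=1+\frac1{4\alpha+1}.
$$

Initially $\Lambda\ge\Delta$, where $\Delta=1-b_0/a_0\in(0,1]$. Let $j\ge1$ be the least integer with $\gamma^j\Delta\ge\log(2\alpha)$. After $j$ rounds, $b\le a/(2\alpha)$.

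*The rate.* For the final scheme, (6) and (13) give
$$
I(U;Y^k)\ge\frac a2-\frac1{8N},\qquad T_\alpha(p_{UZ^k}\|p_Uq^k)\le\frac{\alpha b}2+\frac1{8N}\le\frac a4+\frac1{8N}.
$$
Since $a\ge2/N$ and $D_\alpha\le T_\alpha$, the bracket in (12) is at least $1/(4N)$.

The first round multiplies the length by at most $3/a_0$, and each later round by at most $N$. With $\kappa_\alpha=\log N/\log\gamma\ge1$, the minimality of $j$ yields
$$
k\le\frac3{a_0}N^{j-1}\le\frac3{a_0}\Big(\frac{\log(2\alpha)}\Delta\Big)^{\kappa_\alpha}.
$$
This proves the first bound. The second follows from $a_0\le1$. ∎

## V. Applications

We now apply these results to the wiretap channel, starting with the converse.

### A. A single-letter converse

**Theorem 3.** *Let $1<r\le\alpha<\infty$ and $\epsilon<1$. Every $(n,M,\epsilon,\delta)$ code of order $\alpha$ satisfies*
$$
\log M\le n\Gamma_r(\mathcal X)+\delta+r'\log\frac1{1-\epsilon} \tag{14}
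$$
*and*
$$
\log M\le n\Gamma_r(\mathcal S)+\delta+r'\log\Big(\frac2{1-\epsilon}\sum_{i\le\ell}\binom ni|\mathcal Y|^i\Big). \tag{15}
$$
*Here $\ell=\lfloor c_0\sqrt{n\delta}/(1-\epsilon)\rfloor$, and $c_0$ depends only on $W$ and $q$.*

*Proof.* We begin with Hölder's inequality, as in Arimoto's converse [22]. Suppose $\Gamma_r(\mathcal A)<\infty$. For nonnegative measures $\mu_m$ on $\mathcal A^n$ and disjoint sets $B_m$,
$$
\begin{aligned}
\frac1M\sum_m\mu_mV^n(B_m)&\le\Big(\frac1M\sum_m\sigma^n(B_m)\Big)^{1/r'}\Big(\frac1M\sum_m\|\mu_mV^n\|_r^r\Big)^{1/r}\\
&\le\Big(\frac{e^{n\Gamma_r(\mathcal A)}}M\Big)^{1/r'}\Big(\frac1M\sum_m\|\mu_mW^n\|_r^r\Big)^{1/r},
\end{aligned}\tag{16}
$$
where the second step uses (8). For a code, the last factor is at most $e^{\delta/r'}$ because $D_r\le D_\alpha$. Taking $\mathcal A=\mathcal X$ proves (14), which is trivial if $\Gamma_r(\mathcal X)=\infty$.

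For (15), we first show that letters outside $\mathcal S$ are rare. The maximum of $\tilde p(\mathcal X\setminus\mathcal S)$ over $\tilde p\ge0$ with $\tilde pW=q$ is zero. By linear programming duality, some $h:\mathcal Z\to\mathbb R$ satisfies
$$
\sum_zq(z)h(z)=0,\qquad\sum_zW(z|x)h(z)\ge\mathbb 1\{x\notin\mathcal S\}\quad\text{for all }x.
$$
Let $J=\{i:X_i\notin\mathcal S\}$. We have $\sum_iD(p_{Z_i}\|q)\le D(p_{Z^n}\|q^n)\le\delta$. Pinsker's inequality and the Cauchy–Schwarz inequality then give
$$
\mathbb E|J|\le\sum_i\mathbb Eh(Z_i)\le\|h\|_\infty\sqrt{2n\delta}.
$$
Take $c_0=2\sqrt2\|h\|_\infty$. By Markov's inequality, with probability at least $(1-\epsilon)/2$ the decoder is correct and $|J|\le\ell$.

When $|J|\le\ell$, the pair $(J,Y_J)$ has at most $H=\sum_{i\le\ell}\binom ni|\mathcal Y|^i$ possible values. So one value $(E,y_E)$ occurs together with correct decoding with probability at least $(1-\epsilon)/(2H)$. On the coordinates outside $E$, define
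$$
\mu'_m(x_{E^c})=\mu_m\{J=E,\ X_{E^c}=x_{E^c}\},\qquad B'_m=\{y_{E^c}:(y_E,y_{E^c})\in B_m\}.
$$
The measures $\mu'_m$ live on $\mathcal S^{E^c}$, and the sets $B'_m$ are disjoint. For these measures and sets, the left side of (16) is at least $(1-\epsilon)/(2H)$.

The eavesdropper's output under $\mu'_m$ is pointwise at most the $E^c$-marginal of $\mu_mW^n$. By Jensen's inequality, its norm is at most $\|\mu_mW^n\|_r$. Applying (16) with $\mathcal A=\mathcal S$ and length $n-|E|$ proves (15). ∎

**Remark 2.** If $\delta=o(n)$ and $\epsilon<1$ is fixed, then $\ell=o(n)$ and the last term of (15) is $o(n)$. So rates above $\Gamma_r(\mathcal S)$ are impossible even with normalized leakage and any fixed error probability below one.

### B. The criterion

The following lemma is the usual random coding argument, stated so that it covers both linear and sublinear message lengths. It is proved in Appendix B. We write $\imath(u;y)=\log\big(p(y|u)/p(y)\big)$.

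**Lemma 2.** *Let $\alpha\in(1,\infty)$, $t_n\to\infty$, $a>b\ge0$ and $\delta_0<\infty$. Suppose that finite-valued pairs $(U_n,X^n)$ satisfy*

1. *$\mathbb P[\imath(U_n;Y^n)\le at_n]\to0$;*
2. *$D_\alpha(p_{U_nZ^n}\|p_{U_n}q^n)\le bt_n$;*
3. *$\limsup_nD_\alpha(p_{Z^n}\|q^n)\le\delta_0$.*

*Then for each $R\in(0,a-b)$ there are $(n,\lceil e^{Rt_n}\rceil,\epsilon_n,\delta_n)$ codes with $\epsilon_n\to0$ and $\limsup_n\delta_n\le\delta_0$.*

Apply the lemma to $t_n=\lfloor n/k\rfloor$ independent copies of a scheme, filling the remaining positions independently from $p$. The law of large numbers gives condition 1 for every $a<I(U;Y^k)$, and $\delta_0=0$. Hence every scheme satisfies
$$
C_\alpha(q)\ge R_\alpha(U,X^k). \tag{17}
$$

**Theorem 4.** *Consider any finite wiretap channel and any target $q$ produced by some input law. Let $\alpha\in(1,\infty)$ and $r=\min\{\alpha,2\}$, and fix $\epsilon\in(0,1)$ and $\delta>0$.*

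1. *If $\Gamma_r(\mathcal S)>0$, then $0<C_\alpha(q)\le\Gamma_r(\mathcal S)$ and $\log M^*_\alpha(n,\epsilon,\delta)=\Theta(n)$.*
2. *If $\Gamma_r(\mathcal S)=0<\Gamma_r(\mathcal X)$, then $C_\alpha(q)=0$. Moreover, there are $c_1,c_2>0$ such that, for all large $n$,*
$$
c_1\sqrt n\le\log M^*_\alpha(n,\epsilon,\delta)\le c_2\sqrt n\log n.
$$
3. *If $\Gamma_r(\mathcal X)=0$, then $\log M^*_\alpha(n,\epsilon,\delta)\le\delta+r'\log\frac1{1-\epsilon}$ for all $n$.*

*Proof.* All upper bounds follow from Theorem 3. For the lower bounds, choose $\mu$ with $D_r(\mu V\|\sigma)>D_r(\mu W\|q)$, supported on $\mathcal S$ in case 1. Theorem 1 provides $k$ and $\nu$ with
$$
d:=D(\nu V^k\|\sigma^k)>\tau:=T_\alpha(\nu W^k\|q^k).
$$

*Case 1.* Here $\nu\ll p^k$, so $\nu_0=(p^k-\pi\nu)/(1-\pi)$ is a probability law for small $\pi>0$. Let $U\sim\mathrm{Bernoulli}(\pi)$. Draw $X^k$ from $\nu$ if $U=1$ and from $\nu_0$ otherwise. Then $X^k\sim p^k$ and $I(U;Y^k)\ge\pi d$. By (7),
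$$
T_\alpha(p_{UZ^k}\|p_Uq^k)=\pi\tau+(1-\pi)T_\alpha(\nu_0W^k\|q^k)=\pi\tau+O(\pi^2).
$$
For small $\pi$ this scheme has positive rate, and (17) applies.

*Case 2.* We use sparse signaling as in [18], with $\nu$ as the active symbol. Put
$$
j=\lfloor n/k\rfloor,\qquad\pi=c/\sqrt j,\qquad t_n=j\pi,
$$
where $c>0$ is a constant. Let $U_n$ consist of $j$ independent $\mathrm{Bernoulli}(\pi)$ bits. Draw each block from $\nu$ if its bit is one and from $p^k$ otherwise. Fill the remaining positions from $p$.

Each block has Tsallis divergence $\pi\tau$ from the product reference, so condition 2 of Lemma 2 holds with $b=\tau$. By (7),
$$
D_\alpha(p_{Z^n}\|q^n)\to\frac{\alpha c^2}2\,\chi^2(\nu W^k\|q^k).
$$
Choose $c$ so that this limit is below $\delta$. This gives condition 3.

For condition 1, write $\rho=\nu V^k$ and $\bar\rho=(1-\pi)\sigma^k+\pi\rho$. An inactive block contributes $\log(\sigma^k/\bar\rho)$ to $\imath$, and $\mathbb E_{\sigma^k}[\bar\rho/\sigma^k]\le1$. By Markov's inequality, the inactive blocks together contribute at least $-\sqrt{t_n}$ with probability at least $1-e^{-\sqrt{t_n}}$.

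Fix $a\in(\tau,d)$. By monotone convergence, some $\pi_0>0$ satisfies
$$
\mathbb E_\rho\log\frac\rho{\sigma^k+\pi_0\rho}>a.
$$
This is valid also when $d=\infty$. Once $\pi\le\pi_0$, each active block contributes at least the bounded variable inside this expectation. The number of active blocks, divided by $t_n$, tends to one in probability. The law of large numbers now gives condition 1.

Lemma 2 yields $\log M\ge Rc\sqrt j$ for a fixed $R>0$, as required. ∎

For the orders $\alpha\ge2$, the criterion is quantitative.

**Theorem 5.** *In the setting of Theorem 4, every $\alpha\in[2,\infty)$ satisfies*
$$
c_\alpha\big(p_{\min}^2\,\Gamma_2(\mathcal S)\big)^{\kappa_\alpha}\le C_\alpha(q)\le C_2(q)\le\Gamma_2(\mathcal S),
$$
*where $c_\alpha>0$ and $\kappa_\alpha$ depend only on $\alpha$.*

*Proof.* Only the first inequality remains, and we may assume $\Gamma_2(\mathcal S)>0$. Let $\mu$ attain $\Gamma_2(\mathcal S)$, and put $g=p_{\min}(\mu/p-1)$. Then $|g|\le1$ and $\mathbb Eg=0$. In Theorem 2,
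$$
a_0=p_{\min}^2\,\chi^2(\mu V\|\sigma),\qquad b_0=p_{\min}^2\,\chi^2(\mu W\|q).
$$
Therefore
$$
\Gamma_2(\mathcal S)=\log\frac{1+\chi^2(\mu V\|\sigma)}{1+\chi^2(\mu W\|q)}\le\frac{a_0-b_0}{p_{\min}^2}.
$$
Now combine Theorem 2 with (17). ∎

### C. Consequences and examples

**Corollary 1.** *The following hold for finite wiretap channels.*

1. *The set of $\alpha\in(1,\infty)$ with $C_\alpha(q)>0$ is empty, an interval $(1,\alpha^*)$ with $\alpha^*\le2$, or all of $(1,\infty)$.*
2. *If two channels have zero capacity at order $\alpha\in(1,\infty)$, so does their parallel combination with the product target.*
3. *For each $\alpha\in(1,\infty)$, some target has $C_\alpha(q)>0$ if and only if the ordinary secrecy capacity is positive.*

*Proof.* 1) The set is closed under decreasing $\alpha$. If it contains an order at least two, it contains every order by Theorem 4. Otherwise it lies in $(1,2)$. It is then open, because a strict violation of (3) persists under small changes of $r$.

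2) The set $\mathcal S$ of the parallel channel is $\mathcal S_1\times\mathcal S_2$. Apply Lemma 1(3) and Theorem 4.

3) Necessity holds because the mutual information leakage is at most $\delta$. Conversely, positive ordinary secrecy capacity gives a $U$ with $I(U;Y)>I(U;Z)$ [2]. As observed in [15], the map $p\mapsto H(pW)-H(pV)$ is then not concave. Its second derivative is therefore positive at some $p$ of full support, in some direction $v$ with $\sum_xv(x)=0$. That derivative is
$$
\sum_y\frac{(vV)(y)^2}{(pV)(y)}-\sum_z\frac{(vW)(z)^2}{(pW)(z)}.
$$
By Lemma 1(2), $\Gamma_2(\mathcal S)>0$ for $q=pW$. So the capacity is positive at every finite order. ∎

**Example 1.** Let $W$ reveal its input with probability $t\in(0,1)$ and erase it otherwise. Let $p$ have full support and $q=pW$. Then $T_r(\mu W\|q)=t\,T_r(\mu\|p)$, so
$$
C_\alpha(q)>0\iff t<\sup_{\mu\ne p}\frac{T_r(\mu V\|pV)}{T_r(\mu\|p)},\qquad r=\min\{\alpha,2\}.
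$$
The threshold is exactly the Tsallis contraction coefficient of $V$ at $p$.

Below, $\mathrm{BSC}_\rho$ denotes the binary symmetric channel on $\{\pm1\}$ with crossover probability $(1-\rho)/2$.

**Example 2.** Let $V$ reveal a binary input with probability $t$ and erase it otherwise. Let $W=\mathrm{BSC}_\rho$ with $0<\rho<1$, and let $q$ be uniform. For $1<r\le2$, put
$$
\psi_r(u)=\frac{(1+u)^r+(1-u)^r}2-1=\sum_{i\ge1}\binom r{2i}u^{2i}.
$$
All coefficients are nonnegative. An input with mean $u$ violates (3) exactly when $t\psi_r(u)>\psi_r(\rho u)$.

The ratio $\psi_r(\rho u)/\psi_r(u)$ is a weighted mean of the decreasing sequence $\rho^{2i}$. The weights shift toward larger $i$ as $|u|$ grows, so the ratio is smallest at $|u|=1$. Hence
$$
C_\alpha(q)>0\iff t>\frac{(1+\rho)^r+(1-\rho)^r-2}{2^r-2},\qquad r=\min\{\alpha,2\}.
$$
Consecutive coefficients have ratio $\frac{(2i-r)(2i+1-r)}{(2i+1)(2i+2)}$, which decreases in $r$. So the threshold increases strictly with $r$, from the capacity of $W$ in bits as $r\to1$ to $\rho^2$ at $r=2$. Every $\alpha^*\in(1,2]$ therefore occurs in Corollary 1.

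### D. The random binning rate is not the capacity

**Theorem 6.** *Fix $\alpha\in(1,\infty)$, $k\ge1$ and $\rho_Z\in(0,1)$. Let $W=\mathrm{BSC}_{\rho_Z}$ and $V=\mathrm{BSC}_{\rho_Y}$ with $\rho_Z<\rho_Y\le1$. For uniform $q$,*
$$
C_\alpha(q)\ge c_\alpha(\rho_Y^2-\rho_Z^2)^{\kappa_\alpha}>0.
$$
*If $\rho_Y$ is sufficiently close to $\rho_Z$, however, the expression (2) for the channels $(V^k,W^k)$ is nonpositive for every law of $(U,X^k)$.*

The first claim follows from Theorem 2 with $g(x)=x$ and from (17). The second is proved in Appendix C.

**Remark 3.** With $k=1$, this rules out the candidate capacity of [5] for $2<\alpha<\infty$. For $1<\alpha\le2$, it contradicts the stochastic-encoder converse that [5] quotes from [7]. Our receiver also decodes the index within the bin, so the conclusion holds if that index is treated as a non-secret message. The achievability and resolvability theorems of these papers are unaffected.

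**Remark 4.** No exponent below two can work in Theorem 5. Jensen's inequality gives
$$
D_\alpha(P\|Q)\ge D(\tilde P\|Q)-\alpha'D(\tilde P\|P).
$$
For the channels of Theorem 6, take $P=p(m,z^n)$, $\tilde P=p(m,y^n)$ and $Q=p^Uq^n$. The term $D(\tilde P\|Q)$ is at least the mutual information between the message and $Y^n$. Data processing and Fano's inequality then give
$$
C_\alpha(q)\le\alpha'D\big(V(\cdot|1)\,\|\,W(\cdot|1)\big)=O\big((\rho_Y-\rho_Z)^2\big).
$$
In contrast, $\Gamma_2(\mathcal S)=\log\frac{1+\rho_Y^2}{1+\rho_Z^2}$ is of order $\rho_Y-\rho_Z$.

### E. Order infinity

Define $C_\infty(q)$ using $D_\infty(P\|Q)=\log\max(P/Q)$. The criterion shared by all finite orders $\alpha\ge2$ does not extend to this case.

**Theorem 7.** *Let $p$ be uniform on $\mathcal X=\{\pm1\}$ and let $q=pW$. Suppose that $\mathbb E[X|Z]$ has maximum $\vartheta$ and minimum $-\vartheta$, as it does for a symmetric eavesdropper. Put $\eta=\mathbb E\big[\mathbb E[X|Y]^2\big]$. Then $C_\infty(q)>0$ if and only if $\eta>\vartheta$.*

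*Proof.* Suppose $\eta\le\vartheta$. For a law $\mu$ on $\{\pm1\}^n$, let $\hat\mu(J)=\mathbb E_\mu\prod_{i\in J}X_i$. We have $V(y|x)/\sigma(y)=1+x\,\mathbb E[X|Y=y]$, and similarly for $W$. For each $x^n$, choose $z(x^n)$ with $\mathbb E[X|Z=z_i]=\vartheta x_i$ for all $i$. By orthogonality,
$$
\|\mu V^n\|_2^2=\sum_J\eta^{|J|}\hat\mu(J)^2\le\sum_J\vartheta^{|J|}\hat\mu(J)^2=\sum_{x^n}\mu(x^n)\,\frac{\mu W^n}{q^n}\big(z(x^n)\big)\le e^{D_\infty(\mu W^n\|q^n)}.
$$
(A related Fourier computation for additive codes appears in [10].) The first line of (16), with $r=2$, now gives $M\le e^\delta/(1-\epsilon)^2$.

Suppose $\eta>\vartheta$. Let $X^k\sim p^k$ and take the parity $U=X_1\cdots X_k$, as in [14]. By (6) and the symmetry of $U$, we have $I(U;Y^k)\ge\eta^k/2$. The eavesdropper's likelihood ratio is at most $1+\vartheta^k$. Choose $k$ and $R,R'>0$ with
$$
\vartheta^k<R'<R+R'<\eta^k/2.
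$$
Use the random code of Appendix B on $j=\lfloor n/k\rfloor$ blocks, with $M=\lceil e^{jR}\rceil$ bins of size $N=\lceil e^{jR'}\rceil$. Its expected error tends to zero.

For each $(m,z^n)$, the ratio $\mu_mW^n(z^n)/q^n(z^n)$ is an average of $N$ i.i.d. variables of mean one with values in $[0,e^{j\vartheta^k}]$. By the Chernoff bound, it exceeds $1+1/j$ with probability at most $\exp\big(-Ne^{-j\vartheta^k}/(3j^2)\big)$. This is doubly exponentially small. A union bound over $(m,z^n)$ completes the proof. ∎

For two binary symmetric channels with $\rho_Y,\rho_Z\in(0,1)$ and the uniform target, the threshold is thus $\rho_Y>\rho_Z$ at every finite order $\alpha>1$. At order infinity it is $\rho_Y^2>\rho_Z$.

## VI. Conclusion

For every finite wiretap channel, every attainable target and every $\alpha\in(1,\infty)$, we determined when the Tsallis secrecy capacity is positive. The answer is a less noisy comparison of order $\min\{\alpha,2\}$, which also separates the linear, square-root and bounded regimes. For $2\le\alpha<\infty$, the advantage of order two determines the capacity up to a polynomial.

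The exact value of the capacity remains open, and our exponent $\kappa_\alpha$ is not optimized. We have not proved a polynomial lower bound in terms of $\Gamma_\alpha$ for $1<\alpha<2$. The two bounds in the square-root regime differ by a logarithmic factor, and order infinity is settled only for the channels of Theorem 7.

## Appendix

### A. Proof of Lemma 1

1) The choice $\mu=p$ gives the value zero. Every law $\mu$ on $\mathcal S$ satisfies $\mu V\ll\sigma$, so the objective is continuous on a compact set.

2) We have $D_2=\log(1+\chi^2)$, and the two displayed quadratic forms are the $\chi^2$ divergences for $\mu=p+v$. Since $p$ is positive on $\mathcal S$, every zero-sum $v$ has a positive multiple of the form $\mu-p$.

3) Denote the two advantages by $\Gamma^{(1)}$ and $\Gamma^{(2)}$. Product inputs show that the joint advantage is at least their sum. For the reverse inequality, we may assume both are finite and discard outputs of zero reference probability. By homogeneity,
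$$
\|\lambda V_i\|_r^r\le e^{(r-1)\Gamma^{(i)}}\|\lambda W_i\|_r^r
$$
for every nonnegative measure $\lambda$ on $\mathcal A_i$.

Let $\mu$ be a law on $\mathcal A_1\times\mathcal A_2$. For fixed $y_2$, apply the inequality with $i=1$ to
$$
\lambda(x_1)=\sum_{x_2}\mu(x_1,x_2)V_2(y_2|x_2).
$$
Multiplying by $\sigma_2(y_2)^{1-r}$ and summing over $y_2$ gives
$$
\|\mu(V_1\times V_2)\|_r^r\le e^{(r-1)\Gamma^{(1)}}\|\mu(W_1\times V_2)\|_r^r,
$$
where the norm on the right refers to $q_1\times\sigma_2$. Fixing $z_1$ and arguing in the same way on the second coordinate gives
$$
\|\mu(W_1\times V_2)\|_r^r\le e^{(r-1)\Gamma^{(2)}}\|\mu(W_1\times W_2)\|_r^r.
$$
Together these prove additivity.

4) Apply 3) inductively and use homogeneity. ∎

### B. Proof of Lemma 2

Choose $R'\in(b,a-R)$, and put $M=\lceil e^{Rt_n}\rceil$ and $N=\lceil e^{R't_n}\rceil$. Draw words $U_{m,i}$ independently from $p_{U_n}$ for $m\le M$ and $i\le N$. To send $m$, choose $i$ uniformly and draw the input from $p(x^n|U_{m,i})$.

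The receiver looks for the unique word with $\imath(U_{m,i};Y^n)>at_n$. Averaged over codebooks, the error probability is at most
$$
\mathbb P[\imath(U_n;Y^n)\le at_n]+MNe^{-at_n}\to0.
$$

For secrecy, let $L(u,z)=p(z|u)/q^n(z)$ for $z\in\mathcal Z^n$, and let $\bar L(z)=\mathbb EL(U_n,z)$. Define
$$
G_m(z)=\frac1N\sum_iL(U_{m,i},z)-\bar L(z),\qquad\zeta(z)=N^{1-\alpha}\,\mathbb EL(U_n,z)^\alpha.
$$
By condition 2,
$$
\mathbb E_{q^n}\zeta\le e^{(\alpha-1)(b-R')t_n}\to0.
$$
By condition 3, $\mathbb E_{q^n}\bar L^\alpha$ is bounded.

For $\alpha\le2$, (4) gives $\mathbb E|G_m(z)|^\alpha\le2^{\alpha+1}\zeta(z)$. For $\alpha>2$, log-convexity of moments gives
$$
\mathbb EL(U_n,z)^2\le\bar L(z)^{\frac{\alpha-2}{\alpha-1}}\big(\mathbb EL(U_n,z)^\alpha\big)^{\frac1{\alpha-1}}.
$$
With $s=\alpha/(2\alpha-2)\in(0,1)$, inequality (5) then yields
$$
\mathbb E|G_m(z)|^\alpha\le A_\alpha\Big[2^\alpha\zeta(z)+\big(\bar L(z)^\alpha\big)^{1-s}\zeta(z)^s\Big].
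$$
Average over $z\sim q^n$, using Hölder's inequality when $\alpha>2$. In both cases, the codebook average of $\frac1M\sum_m\mathbb E_{q^n}|G_m|^\alpha$ tends to zero.

Choose codebooks for which the sum of this quantity and the error probability tends to zero. The leakage $\delta_n$ of such a codebook satisfies, by Minkowski's inequality,
$$
e^{\delta_n/\alpha'}=\Big(\frac1M\sum_m\mathbb E_{q^n}(\bar L+G_m)^\alpha\Big)^{1/\alpha}\le\big(\mathbb E_{q^n}\bar L^\alpha\big)^{1/\alpha}+o(1)\le e^{\delta_0/\alpha'}+o(1).
$$
This proves the lemma. ∎

### C. Completion of the proof of Theorem 6

In this proof, $V$ and $W$ denote the $k$-fold channels. Let $\bar\mu$ be the law of $X^k$, and let $\mu_u$ be its law given $U=u$. The maximization in (2) separates over $u$. So (2) equals
$$
\sum_up(u)\big[D(\mu_uV\|\bar\mu V)-\Phi(\mu_u)\big],\qquad\Phi(\mu)=\max_t\big[D(\mu t\|\bar\mu W)-\alpha'D(t\|W|\mu)\big].
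$$
It suffices to show that $\Phi(\mu)\ge D(\mu V\|\bar\mu V)$ for all $\mu,\bar\mu$ when $\rho_Y-\rho_Z$ is small. The constants below depend only on $\alpha$, $k$ and $\rho_Z$.

Every entry of $W$ is at least $w=((1-\rho_Z)/2)^k$. Hence $f=\log(\mu W/\bar\mu W)$ satisfies $|f|\le\log(1/w)$. Choose
$$
t(z|x)\propto W(z|x)e^{f(z)/\alpha'}.
$$
Since $D(\mu t\|\bar\mu W)\ge\mathbb E_{\mu t}f$, this choice gives
$$
\Phi(\mu)\ge\alpha'\sum_x\mu(x)\log\sum_zW(z|x)e^{f(z)/\alpha'}.
$$

For $s\in[0,1]$, the second derivative of $s\mapsto\log\sum_zW(z|x)e^{sf(z)}$ is the variance of $f$ under a law whose masses are all at least $w^3$. This variance is at least $w^6(\max f-\min f)^2$. Taylor's theorem therefore gives
$$
\Phi(\mu)\ge D(\mu W\|\bar\mu W)+\frac{w^6}{2\alpha'}(\max f-\min f)^2.
$$
Because $\min f\le0\le\max f$, we have
$$
\max f-\min f\ge\max_z|f(z)|\ge\max_z|\mu W(z)-\bar\mu W(z)|.
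$$
The matrix $W$ is invertible. Writing $|\cdot|$ for the Euclidean norm, we obtain a constant $c_3>0$ with
$$
\Phi(\mu)\ge D(\mu W\|\bar\mu W)+c_3|\mu-\bar\mu|^2. \tag{18}
$$

Now consider the function
$$
(\rho,\mu,\bar\mu)\mapsto D\big(\mu\,\mathrm{BSC}_\rho^k\,\|\,\bar\mu\,\mathrm{BSC}_\rho^k\big),\qquad\rho\in[\rho_Z,(1+\rho_Z)/2].
$$
All output probabilities are bounded away from zero, so this function is smooth with bounded third derivatives. For every $\rho$, it vanishes at $\mu=\bar\mu$ together with its first derivatives along the simplex. The same is therefore true of its $\rho$-derivative, which is consequently bounded by $c_4|\mu-\bar\mu|^2$ for some $c_4>0$. Integrating in $\rho$ gives
$$
D(\mu V\|\bar\mu V)\le D(\mu W\|\bar\mu W)+c_4(\rho_Y-\rho_Z)|\mu-\bar\mu|^2. \tag{19}
$$
By (18) and (19), the claim holds whenever $\rho_Y-\rho_Z\le\min\{c_3/c_4,\,(1-\rho_Z)/2\}$. ∎
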